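# Balancing Keys and Values in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrepancy theory compresses a key-value cache with much smaller worst-case error than uniform sampling. The known algorithms pay for this by comparing every token of a batch with every other. We ask whether that quadratic cost is necessary.

Our main result is FastBalance, an algorithm that halves any $n$ key-value pairs in dimension $d$ in time $\widetilde O(dn^{1.686})$. Its error is $O(1)$-subgaussian, like that of the Gram–Schmidt walk, so it is asymptotically both faster and more accurate than SoftmaxBalance. For polylogarithmic $d$, it gives subquadratic constructions of attention coresets of the smallest known size, and of Gaussian kernel coresets at every bandwidth. We also prove that an algorithm which only evaluates the kernel needs $\Omega(n^2/\Delta^2)$ evaluations to reach discrepancy $\Delta$.

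## 1 Introduction

A transformer stores a key and a value for every token it has read. Kochetkova, Sheth, Han, Zandieh and Kapralov [KSH+25] showed that most of these pairs can be discarded if the survivors are chosen by vector balancing. Their subroutine SoftmaxBalance splits $n$ tokens into two groups whose unnormalized attention outputs differ by $O(\log n)$, for bounded embeddings and scalar values. A random split can differ by $\sqrt n$. Their streaming algorithm BalanceKV applies this subroutine repeatedly.

**The cost of balancing.** A random split takes linear time, whereas SoftmaxBalance takes time $\Theta(dn^2)$. The implementation in [KSH+25] therefore balances small blocks separately, and their ablation shows that larger blocks reduce the error and increase the runtime. In theory, blocks of size $B$ cost $nB$ kernel evaluations and give discrepancy about $\sqrt{n/B}$.

**Balancing without comparing.** Is this trade-off inherent, or can a cache be balanced without comparing most pairs of its tokens? We show that the trade-off is optimal, up to logarithmic factors, for algorithms based on the kernel trick. We then beat it by a polynomial factor, using the tensor structure of the softmax feature map. Nothing is assumed about the keys beyond the usual norm bound.

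### 1.1 Related Work

Banaszczyk's theorem was made algorithmic by the Gram–Schmidt walk [BDGL18], and a fast online version with a logarithmic loss is due to [ALS21]. The loss was removed in [KRR24], and then in linear time by Aden-Ali [Ade26], building on [LSS22]. These running times refer to explicitly given vectors. For a kernel, the walk of [ALS21] reads the whole kernel matrix, and that of [Ade26] also needs Gaussian vectors with this matrix as covariance.

Discrepancy is a standard route to kernel coresets [PT20, DM24]. The fastest general constructions reduce $n$ points to $t$ points in time $\widetilde O(d(n+t^2))$ and lose logarithmic factors in the error [SDM22, CGS+25, GCDM26]. For attention, the space bounds of [KSH+25] were sharpened in [CFI+26, LAK26]. The smallest known coresets valid for a whole ball of queries are Cohen's [Coh26], constructed in time $O(n^{\omega+1}+dn^2)$. Explicit polynomial features give fast algorithms when the dimension is logarithmic and the scores are small [AS23]. For general $d$, we know of no earlier algorithm with polylogarithmic discrepancy and running time $n^{2-\Omega(1)}\mathrm{poly}(d)$.

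We borrow several tools. Splitting a tensor into two factors in order to apply fast matrix multiplication appears in [NZ04, Val15]. Our successive projections form a tensor-train sweep [Ose11] with uniformly sampled Nyström landmarks [Bac13]. Sketching a tensor one factor at a time follows [AKK+20, RR20], and regularized spectral bounds for random features follow [AKM+17]. The random walk is that of [Ade26], and we include its proof. Instances made of repeated orthogonal points were used for kernel query lower bounds in [FWY19].

### 1.2 Overview of Our Contributions

Fix a constant $\omega\le3$ larger than the exponent of matrix multiplication, and put $\gamma=(\omega-1)/2$. One may take $\omega=2.372$ [ADV+25], which gives $1+\gamma=1.686$. The recent preprint [Ope26] allows every $\omega>9/4$, which gives $1.626$.

1. We halve $n$ tokens in time $\widetilde O(dn^{1+\gamma})$, with an error that does not grow with $n$ (Theorem 3.1). The algorithm applies to arbitrary direct sums of rank-one tensors (Theorem 3.4).
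2. We construct attention coresets of Cohen's size $t$ in time $\widetilde O(d(n+n^{1-\gamma}t^{2\gamma}))$ (Theorem 3.2). This is never worse than $\widetilde O(d(n+t^2))$, and it is polynomially better when $t\ge n^{1/2+\Omega(1)}$. The method extends to the Gaussian kernel on arbitrary point sets (Corollary 3.7).
3. We prove the $\Omega(n^2/\Delta^2)$ lower bound for algorithms that only evaluate the kernel (Theorem 3.3).

| Halving algorithm | Subgaussian constant | Time |
|---|---|---|
| Random signs | $O(\sqrt n)$ | $O(n)$ |
| Self-balancing walks [KSH+25, DM24] | $O(\sqrt{\log n})$ | $O(dn^2)$ |
| Gram–Schmidt thinning [CGS+25] | $O(1)$ | $O(dn^2+n^3)$ |
| [Ade26] after factoring the kernel matrix | $O(1)$ | $O(dn^2+n^\omega)$ |
| FastBalance | $O(1)$ | $\widetilde O(dn^{1.686})$ |

## 2 Technical Overview

### 2.1 Balancing Tokens: Formulation and Motivation

We rescale keys and queries by $d^{-1/4}$, so that
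$$\mathrm{Attn}(q,K,V)=\frac{\sum_i e^{\langle k_i,q\rangle}v_i}{\sum_i e^{\langle k_i,q\rangle}}.$$
We assume $\|k_i\|^2\le\rho$, which is $\rho=r^2/\sqrt d$ in the notation of [KSH+25]. The notation $\widetilde O$ hides polynomials in $\rho$ and $\log(n/\delta)$, where $\delta\in(0,1/2)$ is the failure probability. Coresets of size $e^\rho/\varepsilon$ are useful only when $\rho\le\ln n$, so the hidden factors are then polylogarithmic. Real arithmetic, elementary functions, and uniform and Gaussian samples have unit cost.

The feature map $\varphi(k)=\bigoplus_{p\ge0}k^{\otimes p}/\sqrt{p!}$ satisfies $\langle\varphi(k),\varphi(q)\rangle=e^{\langle k,q\rangle}$. Its normalization $\phi(k)=e^{-\|k\|^2/2}\varphi(k)$ is a feature map of the Gaussian kernel $\kappa(k,q)=e^{-\|k-q\|^2/2}$. For a family $u_1,\dots,u_n$, we write $\mathrm{Gram}(u)$ for its matrix of inner products.

For even $n$, a *halving* is a vector $\eta\in\{\pm1\}^n$ with $\eta_{2j}=-\eta_{2j-1}$ for all $j$. We seek a halving for which $\sum_i\eta_i\varphi(k_i)\otimes v_i$ is small in the following sense, as in [CGS+25].

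**Definition 2.1.** A random vector $Y$ in a Hilbert space is *$(\sigma,\delta)$-subgaussian* if there is an event $\mathcal E$ of probability at least $1-\delta$ such that
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{\langle f,Y\rangle}\big]\le e^{\sigma^2\|f\|^2/2}\quad\text{for all }f.$$

### 2.2 Majorize: From Many Tensor Factors to Two

To balance vectors $u_i$, it suffices to balance any vectors $z_i$ of bounded norm with $\mathrm{Gram}(u)\preceq O(1)\cdot\mathrm{Gram}(z)$. The dimension of the $z_i$ cannot be small, since the $u_i$ may be orthogonal. Instead we make each $z_i$ a short direct sum of products $c_i\otimes g_i$, with factors of dimension about $\sqrt n$, together with one private coordinate.

Consider rank-one tensors $x_{i,1}\otimes\dots\otimes x_{i,L}$ and a width $m$. We multiply in one factor at a time, and after each step we project back to $m$ dimensions. This is an exact orthogonal decomposition. The piece removed at step $\ell$ has the form
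$$c_{i,\ell}\otimes x_{i,\ell+1}\otimes\dots\otimes x_{i,L},\qquad c_{i,\ell}\in\mathbb R^{md}.$$
The projection captures the heavy directions, so the Gram matrix of the $c_{i,\ell}$ has norm $\widetilde O(n/m)$.

We keep $c_{i,\ell}$ exactly and replace the remaining factors by a random sketch $g_{i,\ell}\in\mathbb R^m$. The Gram matrix of the products $c_{i,\ell}\otimes g_{i,\ell}$ is then a sum of $m$ conditionally independent terms, each of norm $\widetilde O(n/m^2)$. For $m\approx\sqrt n$, matrix concentration gives the required domination up to an additive identity matrix. The private coordinates supply that identity.

### 2.3 FastBalance: Walking in Blocks

The state of a walk on vectors $c_i\otimes g_i$ is a matrix $W$, and step $i$ needs only the number $c_i^\top Wg_i$. For a block of $m$ tokens, we obtain these numbers, the inner products within the block, and the update of $W$ by matrix multiplication. Each block costs $\widetilde O(dm^\omega)$, so the total is $\widetilde O(dnm^{\omega-1})=\widetilde O(dn^{1+\gamma})$.

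This simulation is exact, so no error accumulates along the walk. The state also has only $\widetilde O(dn)$ coordinates. We can therefore start it at a standard Gaussian vector, which the walk of [Ade26] needs in order to avoid logarithmic losses.

## 3 Main Theoretical Results

**Theorem 3.1.** Let $n$ be even, let $k_1,\dots,k_n\in\mathbb R^d$ satisfy $\|k_i\|^2\le\rho$, and let $v_1,\dots,v_n\in\mathbb R^s$ with $s\le d$. Put $R=\max_i e^{\|k_i\|^2/2}\|v_i\|$. In time $\widetilde O(dn^{1+\gamma})$ and memory $\widetilde O(dn)$, FastBalance outputs a halving $\eta$ such that $\sum_i\eta_i\varphi(k_i)\otimes v_i$ is $(48R,\delta)$-subgaussian. In particular, for every $q\in\mathbb R^d$, with probability at least $1-2\delta$,
$$\Big\|\sum_i\eta_ie^{\langle k_i,q\rangle}v_i\Big\|\le O\Big(\sqrt{s+\log(1/\delta)}\Big)\,e^{\|q\|^2/2}R.\tag{1}$$

Theorem 3.3 of [KSH+25] has the factor $\sqrt s\log(ns/\delta)$ in (1) and takes time $O(dn^2)$. The analysis of BalanceKV uses no other accuracy property of its subroutine. Substituting FastBalance thus lowers the time per step from $\widetilde O(dt^2)$ to $\widetilde O(dt^{1+\gamma})$, where $t$ is the batch size, within the same $\widetilde O(dt)$ memory.

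Repeated halving gives one subset that serves all queries.

**Theorem 3.2.** Let $k_i,v_i\in\mathbb R^d$ satisfy $\sum_ik_i=0$, $\|k_i\|^2\le\rho$ and $\|v_i\|\le1$, and let $\varepsilon\in(0,1)$. For some
$$t=O\Big(e^\rho\sqrt{d\log(2+\rho)+\log(1/\delta)}\,/\,\varepsilon\Big),\qquad t\le n,$$
one can find in time $\widetilde O(d(n+n^{1-\gamma}t^{2\gamma}))$ a set $S$ of fewer than $2t$ tokens such that, with probability at least $1-2\delta$,
$$\sup_{\|q\|^2\le\rho}\big\|\mathrm{Attn}(q,K_S,V_S)-\mathrm{Attn}(q,K,V)\big\|\le\varepsilon .$$

Centering the keys does not change attention and is the convention of [LAK26, Coh26]. For $\rho\ge1$ and constant $\delta$, the size is that of [Coh26].

Our lower bound concerns *kernel algorithms with precision $n^{-c}$*. Such an algorithm learns about the keys only by adaptively choosing pairs $(i,j)$ and receiving an arbitrary number within $n^{-c}$ of $\kappa(k_i,k_j)$. Its other computation is free.

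**Theorem 3.3.** For every constant $c\ge1$ there are $d,\rho=O(\log n)$ with the following property. Let $1\le\Delta\le\sqrt n/100$. Suppose that a kernel algorithm with precision $n^{-c}$ outputs $\eta\in\{\pm1\}^n$ such that
$$\Pr\Big[\Big|\sum_i\eta_ie^{\langle k_i,q\rangle}\Big|\le\Delta e^\rho\Big]\ge\frac23$$
for all keys and all queries of norm $\sqrt\rho$. Then it makes $\Omega(n^2/\Delta^2)$ evaluations in the worst case.

Running SoftmaxBalance on blocks, with an independent sign flip for each block, matches this up to logarithmic factors when $c\ge3$. On the same inputs, FastBalance reaches $\Delta=O(1)$ in time $\widetilde O(n^{1+\gamma})$.

The upper bounds are proved in Appendix A and the lower bound in Appendix B. We now state the subroutines.

### 3.1 FastBalance

A *$(P,L,d)$-cover* of $u_1,\dots,u_n$ is an explicit list of scalars $\alpha_{i,p}$ and vectors $x_{i,p,\ell}\in\mathbb R^d$, with $\sum_p\alpha_{i,p}^2\le1$ and $\|x_{i,p,\ell}\|\le1$, such that
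$$\mathrm{Gram}(u)\preceq\mathrm{Gram}(w)+I,\qquad\text{where } w_i=\bigoplus_{p=1}^P\alpha_{i,p}\;x_{i,p,1}\otimes\dots\otimes x_{i,p,L}.$$
A cover restricts to a cover of every subfamily. In statements about covers, $\widetilde O$ hides polynomials in $P$, $L$ and $\log(n/\delta)$.

> **Algorithm 1: FastBalance**
>
> 1. For each $p$, run Majorize on $(x_{i,p,\ell})_{i,\ell}$ with failure probability $\delta/P$. This defines vectors $z_{i,p}$ implicitly.
> 2. Let $z_i=\big(\bigoplus_p\alpha_{i,p}z_{i,p}\big)\oplus e_i$, where $e_i\in\mathbb R^n$ is a standard basis vector. Let $y_j=(z_{2j-1}-z_{2j})/4$.
> 3. Draw three standard Gaussian vectors $W^1,W^2,W^3$ in the space of the $z_i$.
> 4. For $j=1,\dots,n/2$:
>    - If $\|y_j\|>1$, stop and output any halving.
>    - For $h=1,2,3$, set $p_h^\pm=\frac13\min\{1,\exp(\mp\langle W^h,y_j\rangle-\|y_j\|^2/2)\}$.
>    - Using Lemma A.2, draw $\theta_1,\theta_2,\theta_3\in\{-1,0,1\}$ with $\Pr[\theta_h=\pm1]=p_h^\pm$ and $|\theta_1+\theta_2+\theta_3|=1$.
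>    - Set $W^h\leftarrow W^h+\theta_hy_j$ and $\eta_{2j-1}=-\eta_{2j}=\theta_1+\theta_2+\theta_3$.
> 5. Output $\eta$.

Step 4 is executed in blocks, as detailed in Appendix A.2.

**Theorem 3.4.** Given a $(P,L,d)$-cover of $u_1,\dots,u_n$ with $n$ even, FastBalance outputs a halving $\eta$ such that $\sum_i\eta_iu_i$ is $(48,\delta)$-subgaussian. It takes time $\widetilde O(dn^{1+\gamma})$ and memory $\widetilde O(dn)$.

### 3.2 Majorize

> **Algorithm 2: Majorize**
>
> Input: vectors $x_{i,\ell}\in\mathbb R^d$ of norm at most $1$, for $i\in[n]$ and $\ell\in[L]$, and a failure probability $\delta$.
>
> 1. Set $\Lambda=\ln(30nL^2/\delta)$ and $m=2\lceil14L^2\Lambda^{3/2}\sqrt n\rceil$. Let $a_{i,0}=g_{i,L}=e_1\in\mathbb R^m$.
> 2. For $\ell=1,\dots,L$:
>    - Define $b_{i,\ell}=a_{i,\ell-1}\otimes x_{i,\ell}\in\mathbb R^{md}$.
>    - Sample $m$ indices independently and uniformly from $[n]$. Compute $U_\ell\in\mathbb R^{md\times m}$ with orthonormal columns whose range contains $b_{i,\ell}$ for every sampled $i$.
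>    - Define $a_{i,\ell}=U_\ell^\top b_{i,\ell}$ and $c_{i,\ell}=b_{i,\ell}-U_\ell a_{i,\ell}$.
> 3. For $\ell=L,\dots,2$, draw $\Gamma_\ell\in\mathbb R^{m\times md}$ with independent $N(0,1/m)$ entries, and define $g_{i,\ell-1}=\Gamma_\ell(g_{i,\ell}\otimes x_{i,\ell})$.
> 4. Output the matrices $U_\ell$ and $\Gamma_\ell$. They define $z_i=a_{i,L}\oplus\bigoplus_{\ell=1}^Lc_{i,\ell}\otimes g_{i,\ell}$.

The vectors indexed by $i$ are computed only when needed.

**Theorem 3.5.** Let $w_i=x_{i,1}\otimes\dots\otimes x_{i,L}$. With probability at least $1-\delta$, the vectors defined by Majorize satisfy
$$\max_i\|z_i\|^2\le3\qquad\text{and}\qquad\mathrm{Gram}(w)\preceq3\big(\mathrm{Gram}(z)+I\big).$$
Majorize takes time $O(L^2dm^\omega)$. Afterwards, all factors $a_{i,L},c_{i,\ell},g_{i,\ell}$ of any $m$ tokens can be computed in time $O(Ldm^\omega)$. Both tasks use memory $O(Ldm^2)$.

### 3.3 Thin

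> **Algorithm 3: Thin**
>
> Start with $S=[n]$. While $|S|\ge2t$:
>
> 1. If $|S|$ is odd, delete a uniformly random element. Let $N=|S|$.
> 2. Split $S$ into batches of size $B=2\lceil t^2\log_2(n)/N\rceil$, the last possibly smaller.
> 3. Run FastBalance on each batch with failure probability $\delta/n$, and keep the elements with sign $+1$.

**Theorem 3.6.** Given an integer $1\le t\le n$ and a $(P,L,d)$-cover of vectors $u_i$ of norm at most $1$, Thin takes time $\widetilde O(d(n+n^{1-\gamma}t^{2\gamma}))$. Its output satisfies $t\le|S|<2t$, and
$$\frac1{|S|}\sum_{i\in S}u_i-\frac1n\sum_{i=1}^nu_i\quad\text{is }(O(1/t),\delta)\text{-subgaussian}.$$

**Corollary 3.7.** For arbitrary $k_1,\dots,k_n\in\mathbb R^d$, with no norm bound, a set $S$ with these properties for $u_i=\phi(k_i)$ can be found in time $\mathrm{poly}(d,\log(n/\delta))\cdot(n+n^{1-\gamma}t^{2\gamma})$.

Rescaling the points gives the same result at every bandwidth.

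## 4 Conclusion

The quadratic cost of balancing a key-value cache is unavoidable for algorithms that only evaluate the kernel. Access to the coordinates of the keys removes this barrier, and the error can be made independent of $n$ at the same time. Our gains are asymptotic: FastBalance relies on fast matrix multiplication, and we report no experiments. It also needs its whole batch in advance. Our exponent approaches $3/2$ as $\omega$ approaches $2$, and we do not know whether a smaller one is possible.

## A Full Proofs

### A.1 Proofs of Theorems 3.1 and 3.2

We first derive the main theorems from Theorems 3.4 and 3.6. Throughout, $n\ge2$.

**Lemma A.1.** Let $u_i=\varphi(k_i)\otimes v_i$, where $k_i\in\mathbb R^d$, $v_i\in\mathbb R^s$, $\|k_i\|^2\le\rho$ and $\|u_i\|\le1$. Put $L=\lceil2\rho+\ln n\rceil$. The components of $u_i$ of degree $p\ge L$ have total squared norm at most $1/n$, and the other components form an $(L,L,\max\{d,s\})$-cover.

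*Proof.* The component $k_i^{\otimes p}\otimes v_i/\sqrt{p!}$ has squared norm $\|u_i\|^2\Pr[Z=p]$, where $Z$ is Poisson with mean $\|k_i\|^2$. Markov's inequality for $e^Z$ gives $\Pr[Z\ge L]\le e^{(e-1)\rho-L}\le1/n$. The Gram matrix of the high-degree parts therefore has trace at most $1$, so it is at most $I$.

Each remaining component is a scalar times a product of at most $L$ unit vectors. Pad the product with copies of $e_1$ to length $L$. The squares of the scalars sum to at most $\|u_i\|^2\le1$. ∎

*Proof of Theorem 3.1.* We may assume $R>0$. Apply Lemma A.1 and Theorem 3.4 to $u_i=\varphi(k_i)\otimes v_i/R$. This gives the first claim, on an event $\mathcal E$.

For (1), fix a $1/2$-net of the unit sphere of $\mathbb R^s$ of size at most $5^s$. For $y$ in the net, testing against $\varphi(q)\otimes y$ gives
$$\Pr\Big[\mathcal E\text{ and }\Big\langle y,\sum_i\eta_ie^{\langle k_i,q\rangle}v_i\Big\rangle>48Re^{\|q\|^2/2}\tau\Big]\le e^{-\tau^2/2}.$$
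Take $\tau^2=2\ln(5^s/\delta)$ and a union bound. The norm of a vector is at most twice its largest inner product with the net. ∎

*Proof of Theorem 3.2.* Choose $t$ as in the statement, with a large absolute constant. If this value exceeds $n$, take $t=n$ and keep every token. Otherwise apply Lemma A.1 and Theorem 3.6 to
$$u_i=e^{-\rho/2}\varphi(k_i)\otimes(v_i,1)/\sqrt2,$$
and let $Y$ be the resulting difference of means, subgaussian on an event $\mathcal E$.

Let $\mathcal T=\{\phi(q)\otimes y:\|q\|^2\le\rho,\ y\in\mathbb R^{d+1},\ \|y\|=1\}$. This set is symmetric and has diameter $2$. Since $\|\phi(q)-\phi(q')\|\le\|q-q'\|$, its covering numbers satisfy
$$\mathcal N(\xi)\le(1+4\sqrt\rho/\xi)^d(1+4/\xi)^{d+1}.$$
Dudley's tail bound [Ver18, Theorem 8.1.6] states that a process on $\mathcal T$ with $\sigma$-subgaussian increments has oscillation $O(\sigma)\big(\int_0^\infty\sqrt{\log\mathcal N(\xi)}\,d\xi+\tau\operatorname{diam}\mathcal T\big)$ with probability at least $1-2e^{-\tau^2}$. Apply it to $f\mapsto\mathbf 1_{\mathcal E}\langle f,Y\rangle$. With probability at least $1-2\delta$,
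$$\sup_{f\in\mathcal T}|\langle f,Y\rangle|\le O(1/t)\sqrt{d\log(2+\rho)+\log(1/\delta)}\le\frac{\varepsilon e^{-\rho}}{2\sqrt2}.$$

Fix any $q$ with $\|q\|^2\le\rho$. Let $F$ and $Z$ be the averages of $e^{\langle k_i,q\rangle}v_i$ and $e^{\langle k_i,q\rangle}$ over $[n]$, and let $F'$ and $Z'$ be the averages over $S$. The last display gives $\|F'-F\|\le\varepsilon/2$ and $|Z'-Z|\le\varepsilon/2$. Jensen's inequality gives $Z\ge1$, and convexity gives $\|F'/Z'\|\le1$. Hence
$$\Big\|\frac{F'}{Z'}-\frac FZ\Big\|=\frac1Z\Big\|(F'-F)-\frac{F'}{Z'}(Z'-Z)\Big\|\le\varepsilon.\qquad∎$$

### A.2 Theoretical Guarantees of FastBalance

The coupling below and its use in a Gaussian walk are due to [Ade26].

**Lemma A.2.** Suppose $p_h^\pm\in[0,1/3]$ and $p_h^++p_h^-\ge1/3$ for $h=1,2,3$. In constant time one can draw $\theta_1,\theta_2,\theta_3\in\{-1,0,1\}$ such that $\Pr[\theta_h=\pm1]=p_h^\pm$ and always $|\theta_1+\theta_2+\theta_3|=1$.

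*Proof.* For each $h$, let $E_h$ be $\{+1\}$, $\{-1\}$ or $\{+1,-1\}$, with probabilities $1-3p_h^-$, $1-3p_h^+$ and $3p_h^++3p_h^--1$ respectively. Then $\Pr[\pm1\in E_h]=3p_h^\pm$.

We build a $3\times6$ array whose row $h$ contains each element of $E_h$ twice and is zero elsewhere. If $f$ of the sets have two elements, there are $6+2f$ nonzero entries to place. Order the rows so that these sets come first, and fill $f$ columns completely:

- If $f=1$, $E_2=\{s\}$ and $E_3=\{s'\}$, use $(-s,s,s')$.
- If $f=2$ and $E_3=\{s\}$, use $(1,-1,s)$ and $(-1,1,s)$.
- If $f=3$, use $(1,-1,1)$, $(-1,1,1)$ and $(1,-1,-1)$.

Put the remaining $6-f$ nonzero entries in the remaining $6-f$ columns, one in each. Every column sums to $\pm1$. Output a uniformly random column. ∎

*Proof of Theorem 3.4.*

**Reduction to the vectors $z_i$.** Let $\mathcal E$ be the event that all $P$ calls to Majorize satisfy the inequalities of Theorem 3.5. It has probability at least $1-\delta$. Fix an outcome of these calls in $\mathcal E$. Then $\|z_i\|^2\le3+1$, so $\|y_j\|\le1$.

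Let $D_p=\mathrm{diag}(\alpha_{1,p},\dots,\alpha_{n,p})$. Since $\sum_pD_p^2\preceq I$, Theorem 3.5 gives
$$\mathrm{Gram}(u)\preceq I+3\sum_pD_p\big(\mathrm{Gram}(z_{\cdot,p})+I\big)D_p\preceq4\,\mathrm{Gram}(z).$$
Thus $z_i\mapsto u_i$ extends to a linear map of norm at most $2$. It suffices to show that $\sum_i\eta_iz_i$ is $(24,0)$-subgaussian.

**Performance of the walk.** Lemma A.2 applies at every step. Indeed, either one of $p_h^\pm$ equals $1/3$, or
$$p_h^++p_h^-=\tfrac23e^{-\|y_j\|^2/2}\cosh\langle W^h,y_j\rangle\ge\tfrac23e^{-1/2}>\tfrac13 .$$

Let $\pi$ be the standard Gaussian density. Given the entire past, $W^h$ moves from $W$ to $W\pm y_j$ with a probability $p^\pm(W)$ satisfying
$$\pi(W)\,p^\pm(W)=\tfrac13\min\{\pi(W),\pi(W\pm y_j)\}.$$
This is detailed balance, so each $W^h$ is standard Gaussian at all times. By construction,
$$\sum_i\eta_iz_i=4\sum_{h=1}^3\big(W^h_{\rm final}-W^h_{\rm initial}\big).$$
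By Hölder's inequality, a sum of six standard Gaussian vectors is $(6,0)$-subgaussian under any coupling. This gives the constant $24$.

**Runtime and space.** Apart from its private coordinate, $z_i$ consists of $P(L+1)$ components of the form $c_i\otimes g_i$, with $c_i\in\mathbb R^{md}$ and $g_i\in\mathbb R^m$. Here we absorb $\alpha_{i,p}$ into $c_i$, and we treat $a_{i,L}$ as a zero-padded $a_{i,L}\otimes e_1$. We store the corresponding component of each $W^h$ as an $md\times m$ matrix $\mathsf W$.

Process $m$ consecutive tokens at a time. For each component, compute by Theorem 3.5 the matrices $\mathsf C$ and $\mathsf G$ whose rows are the vectors $c_i$ and $g_i$ of these tokens. The component contributes the diagonal of $\mathsf C\mathsf W\mathsf G^\top$ to the inner products with the state at the start of the block. It contributes the entrywise product $(\mathsf C\mathsf C^\top)\circ(\mathsf G\mathsf G^\top)$ to the Gram matrix of the block.

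Sum these contributions and add those of the private coordinates. Each number $\langle W^h,y_j\rangle$ needed in Step 4 is now a known starting value plus a combination of $O(m)$ known Gram entries. So the steps of the block take time $O(m^2)$. At the end of the block, add $\mathsf C^\top\mathsf D\mathsf G$ to $\mathsf W$, where the diagonal matrix $\mathsf D$ holds the coefficients $\pm\theta_h/4$. Update the private coordinates directly.

Every product above reduces to $O(d)$ products of $m\times m$ matrices. The total time is $O(PL^2d\lceil n/m\rceil m^\omega)=\widetilde O(dn^{1+\gamma})$, and the memory is $O(PLdm^2)=\widetilde O(dn)$. ∎

### A.3 Theoretical Guarantees of Majorize

We use the matrix Chernoff bound [Tro12, Theorem 1.1 and Remark 5.3]. If independent positive semidefinite $N\times N$ matrices have norm at most $R$ and their sum has expectation $I$, then the sum dominates $(1-\xi)I$ with probability at least $1-Ne^{-\xi^2/(2R)}$.

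**Lemma A.3.** Let $Y_1,\dots,Y_m$ be independent positive semidefinite $N\times N$ matrices of norm at most $\beta$, and let $\Sigma=\sum_a\mathbb EY_a$. For $\xi\in(0,1)$ and $\Lambda>0$, with probability at least $1-Ne^{-\Lambda}$,
$$(1-\xi)\Sigma\preceq\sum_aY_a+\frac{2\beta\Lambda}{\xi}I .$$

*Proof.* Let $\nu=2\beta\Lambda/\xi^2$ and $T=(\Sigma+\nu I)^{-1/2}$. Apply the Chernoff bound with $R=\beta/\nu$ to the matrices $TY_aT$, together with $\lceil\nu/\beta\rceil$ equal deterministic matrices summing to $\nu T^2$. It gives $(1-\xi)(\Sigma+\nu I)\preceq\sum_aY_a+\nu I$, which rearranges to the claim. ∎

*Proof of Theorem 3.5.* Let $X_\ell,A_\ell,C_\ell,G_\ell$ be the $n\times n$ Gram matrices of the families $x_{\cdot,\ell}$, $a_{\cdot,\ell}$, $c_{\cdot,\ell}$ and $g_{\cdot,\ell}$.

**An exact decomposition.** The splitting $b_{i,\ell}=U_\ell a_{i,\ell}+c_{i,\ell}$ is orthogonal, so $A_{\ell-1}\circ X_\ell=A_\ell+C_\ell$. Since $A_0$ is the all-ones matrix, induction gives
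$$\mathrm{Gram}(w)=X_1\circ\dots\circ X_L=A_L+\sum_{\ell=1}^LC_\ell\circ X_{\ell+1}\circ\dots\circ X_L.\tag{2}$$
We also have $\|a_{i,\ell}\|^2+\|c_{i,\ell}\|^2\le\|a_{i,\ell-1}\|^2$, and hence
$$\|a_{i,L}\|^2+\sum_\ell\|c_{i,\ell}\|^2\le1.\tag{3}$$

**The residuals.** Put $\lambda=8n\Lambda/m$. Fix $\ell$ and condition on the earlier levels. Apply Lemma A.3 with $\xi=1/2$ and $\beta=n/m$ to the matrices $\frac nmb_{i,\ell}b_{i,\ell}^\top$ of the sampled indices. We work in the span of all the $b_{i,\ell}$, which has dimension at most $n$. Here $\Sigma=\sum_{i=1}^nb_{i,\ell}b_{i,\ell}^\top$.

The projection $\Pi=I-U_\ell U_\ell^\top$ annihilates every sampled vector. So, except with probability $ne^{-\Lambda}$,
$$\|C_\ell\|=\|\Pi\Sigma\Pi\|\le\lambda.\tag{4}$$
From now on fix the matrices $U_\ell$ and assume (4) for all $\ell$.

**Norms.** Given $g_{i,\ell}$, the variable $\|g_{i,\ell-1}\|^2$ is distributed as $\|g_{i,\ell}\|^2\|x_{i,\ell}\|^2\chi_m^2/m$. Moreover,
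$$\Pr[\chi_m^2/m>1+1/L]\le e^{-m/(8L^2)}\le e^{-\Lambda}.$$
So, except with probability $nLe^{-\Lambda}$, all $\|g_{i,\ell}\|^2$ are at most $(1+1/L)^L\le3$. By (3), this gives $\|z_i\|^2\le3$.

**One sketching step.** Fix $\ell$, and for $\ell\le j\le L$ define
$$H_j=C_\ell\circ X_{\ell+1}\circ\dots\circ X_j\circ G_j .$$
Then $H_L$ is the $\ell$-th summand of (2), and $H_\ell=C_\ell\circ G_\ell$.

Fix $j>\ell$. Condition on an outcome of $\Gamma_L,\dots,\Gamma_{j+1}$ for which all $\|g_{i,j}\|^2\le3$. Let $M=C_\ell\circ X_{\ell+1}\circ\dots\circ X_{j-1}$. The matrices $X_1,\dots,X_L$ are positive semidefinite with diagonal entries at most $1$, so the Schur product theorem and (4) give $0\preceq M\preceq\lambda I$.

For $a\in[m]$, let $D_a$ be the diagonal matrix whose $i$-th entry is the $a$-th coordinate of $g_{i,j-1}$. These matrices depend on different rows of $\Gamma_j$, so they are independent. Furthermore,
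$$H_{j-1}=\sum_{a=1}^mD_aMD_a,\qquad\mathbb EH_{j-1}=M\circ X_j\circ G_j=H_j .$$

To apply Lemma A.3 we truncate. Let $Z_a=m\|D_a\|^2$ and $Y_a=D_aMD_a\mathbf 1[Z_a\le24\Lambda]$, so that $\|Y_a\|\le24\Lambda\lambda/m$. The variable $Z_a$ is a maximum of $n$ squared centered Gaussians of variance at most $3$. With $\zeta\sim N(0,1)$,
$$\mathbb E\big[Z_a\mathbf 1[Z_a>24\Lambda]\big]\le3n\,\mathbb E\big[\zeta^2\mathbf 1[\zeta^2>8\Lambda]\big]\le3ne^{-2\Lambda}\,\mathbb E\big[\zeta^2e^{\zeta^2/4}\big]\le9ne^{-2\Lambda}\le\frac{\Lambda^2}{m}.$$
The last step uses $e^\Lambda\ge30nL^2$ and $m\le30L^2\Lambda^{3/2}\sqrt n$. Since $D_aMD_a\preceq(\lambda Z_a/m)I$, we get
$$\sum_a\mathbb EY_a\succeq H_j-\frac{\lambda\Lambda^2}{m}I.$$
Also $\sum_aY_a\preceq H_{j-1}$. Lemma A.3 with $\xi=1/(L+1)$ now shows that, except with probability $ne^{-\Lambda}$,
$$(1-\xi)H_j\preceq H_{j-1}+\mu I,\qquad\mu=\big(48(L+1)+1\big)\frac{\lambda\Lambda^2}{m}\le\frac{776L\Lambda^3n}{m^2}\le\frac1{L^2}.\tag{5}$$

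**Combining the steps.** The total failure probability of (4), the norm bounds and (5) is at most $(2L+L^2)ne^{-\Lambda}\le\delta$. Iterating (5) and using $(1-\xi)^L\ge1/3$ gives
$$C_\ell\circ X_{\ell+1}\circ\dots\circ X_L\preceq3\big(C_\ell\circ G_\ell+I/L\big).$$
Sum over $\ell$ and substitute in (2). Since $\mathrm{Gram}(z)=A_L+\sum_\ell C_\ell\circ G_\ell$, this proves the domination.

**Runtime and space.** For $m$ tokens, one level of Step 2 or Step 3 multiplies matrices with dimensions $m$, $md$ and $m$. This takes time $O(dm^\omega)$. Hence all their factors take time $O(Ldm^\omega)$ and memory $O(Ldm^2)$. To find $U_\ell$, compute the sampled vectors $b_{i,\ell}$ in this way and take a QR factorization. For an $md\times m$ matrix, the factorization takes time $O(dm^\omega)$ [DDH07, Section 4]. Summing over $\ell$ gives $O(L^2dm^\omega)$. ∎

### A.4 Theoretical Guarantees of Thin

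*Proof of Theorem 3.6.* Each round turns $N\ge2t$ elements into $N/2$. This gives the size bound, and there are at most $\log_2n$ rounds and at most $n$ calls to FastBalance.

**Performance.** The final error is the sum of the successive changes in the mean of $(u_i)_{i\in S}$. A random deletion changes the mean by a centered vector of norm at most $2/N$, which is $(2/N,0)$-subgaussian by Hoeffding's lemma. The halving changes the mean by $\frac1N\sum_{i\in S}\eta_iu_i$. By Theorem 3.4, each batch contributes a $(48/N,\delta/n)$-subgaussian term, conditionally on the past.

By the tower property, the squared subgaussian parameters add, and so do the failure probabilities. One round contributes a squared parameter of at most
$$\frac{4+48^2(N/B+1)}{N^2}=O\Big(\frac1{N^2}+\frac1{t^2\log_2n}\Big).$$
The values of $N$ decrease geometrically and are at least $2t$, so the total is $O(1/t^2)$.

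**Runtime.** A round takes time $\widetilde O(dNB^\gamma)=\widetilde O(d(N+N^{1-\gamma}t^{2\gamma}))$. Since $N\le n$ and $\gamma\le1$, the claim follows. ∎

*Proof of Corollary 3.7.* We construct a cover of the vectors $\phi(k_i)/2$ with probability at least $1-\delta/2$, and then apply Theorem 3.6 with failure probability $\delta/2$.

Let $\tau=\sqrt{\ln n}$. Take $J=\lceil8\ln(2n/\delta)\rceil$ independent, uniformly shifted cubic grids of side $8d\tau$. Call a key *padded* in a grid if it is at distance at least $\tau$ from the boundary of its cell. This happens with probability at least $3/4$. By Hoeffding's inequality, with probability at least $1-\delta/2$, every key $k_i$ is padded in $J_i\ge J/2$ grids.

Let $\beta_{i,g}=1/J_i$ if $k_i$ is padded in grid $g$, and $\beta_{i,g}=0$ otherwise. Then $\sum_g\beta_{i,g}=1$ and $\frac J2\sum_g\beta_{i,g}^2\le1$. Write $D_g=\mathrm{diag}(\beta_{\cdot,g})$ and $\mathcal K=(\kappa(k_i,k_j))_{i,j}$. Since $\sum_gD_g=I$, the Cauchy–Schwarz inequality gives
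$$\frac{\mathcal K}2\preceq\frac J2\sum_gD_g\mathcal KD_g.\tag{6}$$

Number the occupied cells of each grid. Let $\iota(i,g)$ be the number of the cell containing $k_i$ in grid $g$, and let $o_{i,g}$ be its center. Define
$$w_i=\bigoplus_g\sqrt{J/2}\,\beta_{i,g}\;e_{\iota(i,g)}\otimes\phi(k_i-o_{i,g}).$$
By translation invariance of $\kappa$, $\mathrm{Gram}(w)$ is the right side of (6) with the terms between different cells removed. Padded keys in different cells are at distance at least $2\tau$, so their kernel value is at most $n^{-2}$. Each entry therefore changes by at most $n^{-2}$, and $\mathcal K/2\preceq\mathrm{Gram}(w)+I$.

We have $\|k_i-o_{i,g}\|^2\le16d^3\ln n$. Truncate each $\phi(k_i-o_{i,g})$ as in Lemma A.1, with this value of $\rho$, to obtain $w_i'$. This removes an orthogonal part of squared norm at most $1/n$ from $w_i$, so $\mathrm{Gram}(w)\preceq\mathrm{Gram}(w')+I$. Hence $\mathcal K/4\preceq\mathrm{Gram}(w')+I$.

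Finally, writing $\iota(i,g)$ in binary expresses $e_{\iota(i,g)}$ as a tensor product of $\lceil\log_2n\rceil$ basis vectors of $\mathbb R^2$. So $w'$ is a $(P,L,\max\{d,2\})$-cover with $P,L\le\mathrm{poly}(d,\log(n/\delta))$. ∎

## B Lower Bound

We prove Theorem 3.3. The tokens will form hidden classes of about $\Delta^2$ elements, up to a constant factor. An algorithm with few evaluations never compares most tokens with a member of their own class, and the signs of those tokens are no better than random.

**The instance.** Let $M=\lfloor n/(10^4\Delta^2)\rfloor\ge1$ and $\rho=2c\ln n$. For some $d=O(\log n)$, random sign vectors and Hoeffding's inequality give $2M$ unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/2$. Scale them to norm $\sqrt\rho$ and call them $q_{a,b}$, for $a\in[M]$ and $b\in\{\pm1\}$. Distinct vectors among these have kernel value at most $e^{-\rho/2}=n^{-c}$.

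Give each token an independent uniform class $y_i\in[M]$ and an independent uniform bit $\beta_i\in\{\pm1\}$. Set $k_i=q_{y_i,\beta_i}$. The oracle answers $1$ if $k_i=k_j$ and $0$ otherwise, which is within the allowed precision.

Suppose the algorithm makes at most $Q\le nM/320$ evaluations, all on pairs $i\ne j$, and fix its random coins. Call an evaluation $(i,j)$ a *hit* if $y_i=y_j$. Call a token *free* if it takes part in no hit.

**Lemma B.1.** The expected number of tokens that are not free is at most $8Q/M$.

*Proof.* Fix the bits $\beta$. The run is then determined by which evaluations are hits. Call a token *fresh* as long as it has taken part in fewer than $M/2$ evaluations, none of them a hit.

Suppose the next evaluation involves a fresh token $i$. Condition on the pattern of hits so far and on the classes of all other tokens. Then $y_i$ is uniform on the more than $M/2$ classes that its earlier evaluations have not excluded. So this evaluation is a hit with probability at most $2/M$.

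Each evaluation involves two tokens, so in expectation at most $4Q/M$ tokens are fresh at their first hit. Every other token that is not free takes part in at least $M/2$ evaluations, and there are at most $4Q/M$ of those. ∎

**Conclusion of the proof.** Choose a class $a$ uniformly and independently, and let $g=n/M\ge10^4\Delta^2$. By a Chernoff bound, the class has at least $g/2$ tokens with probability at least $0.9$. By Lemma B.1, it has at most $g/40$ non-free tokens in expectation, and so at most $g/4$ with probability at least $0.9$. With probability at least $0.8$, it therefore contains $F\ge g/4\ge2500\Delta^2$ free tokens.

Now fix $y$ and $a$. Every evaluation involving a free token is answered $0$, whatever that token's bit is. Changing the bits of free tokens thus changes neither the run, nor the set of free tokens, nor the output $\eta$. Given the run and the other bits, the bits of the free tokens are therefore independent and uniform. So
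$$X=\sum_{i:\,y_i=a}\eta_i\beta_i$$
is a constant plus a sum of $F$ independent signs, and it takes each value with probability at most $1/\sqrt F$. The interval $[-4\Delta,4\Delta]$ contains at most $5\Delta$ integers of a given parity. Altogether,
$$\Pr\big[|X|\le4\Delta\big]\le0.2+\frac{5\Delta}{50\Delta}=0.3 .$$
This bound also holds after averaging over the coins of the algorithm.

On the other hand, let $D_b=\sum_i\eta_i\kappa(k_i,q_{a,b})=e^{-\rho}\sum_i\eta_ie^{\langle k_i,q_{a,b}\rangle}$. The assumed guarantee gives $|D_{+1}|\le\Delta$ and $|D_{-1}|\le\Delta$ simultaneously with probability at least $1/3$. Keys different from $q_{a,b}$ contribute at most $n\cdot n^{-c}\le1$ to $|D_b|$. Hence
$$|X|\le|D_{+1}|+|D_{-1}|+2\le4\Delta$$
with probability at least $1/3>0.3$, a contradiction. Therefore $Q>nM/320=\Omega(n^2/\Delta^2)$. ∎
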